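# Necessary and Sufficient Conditions for Long-Time Stability of Particle Approximations of Gaussian Feynman–Kac Formulae with Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle approximations of time-homogeneous Feynman–Kac formulae can be accurate even when the underlying Markov kernel is not ergodic, provided that the number of particles $N$ grows with the time horizon. This article determines what happens when $N$ is fixed and time tends to infinity. The kernels considered are linear Gaussian with a unit root of any multiplicity, and the logarithmic potential is quadratic in one linear functional of the state. An explicit condition is shown to be necessary and sufficient for the Monte Carlo rate to hold uniformly in time. When it fails, the particle estimate of the principal eigenvalue tends to zero for every $N\ge2$. A simple unit root can be either stabilized or destabilized by selection. For a double root, an explicit index depending on $N$ separates transience, null recurrence and positive recurrence, and determines which stationary moments are finite. For multiplicity three or more, no number of particles suffices. The same recurrence classification holds for the error of the bootstrap particle filter.

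## 1 Introduction

Let $M$ be a Markov kernel on a state space $\mathsf X$, let $U:\mathsf X\to\mathbb R$, and write $Q_n$ for the $n$-fold iterate of $Q(x,dy):=e^{U(x)}M(x,dy)$. The associated Feynman–Kac measures are
$$\gamma_{n,x}(\varphi):=Q_n(\varphi)(x),\qquad \eta_n:=\gamma_{n,x}/\gamma_{n,x}(1).$$
Often the object of interest is the growth rate $\log\lambda=\lim_n n^{-1}\log\gamma_{n,x}(1)$. Depending on the application, it gives an absorption rate, a ground state energy or a risk-sensitive cost.

Whiteley, Kantas and Jasra (2012), extending Cérou et al. (2011), proved that a multiplicative drift condition on $Q$ gives the particle estimate of $\gamma_{n,x}(1)$ a relative variance of order $n/N$, once $N$ exceeds a multiple of $n$. Their condition does not require $M$ to be ergodic, as they illustrated with a Gaussian random walk. They left aside the estimation of $\lambda$, for which one fixes $N$ and lets $n\to\infty$. If $M$ is not ergodic, only selection can then keep the particles from drifting away.

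The present work decides when selection does so, in a class of models which contains that random walk and the usual trend models of time series analysis. Every model in the class satisfies the linear variance bound. To our knowledge, these are the first results which give

- an exact criterion for time-uniform accuracy that covers unit roots of every multiplicity,
- explicit critical population sizes at which a particle approximation passes from transience to null recurrence, and then to positive recurrence,
- standard models with no explosive eigenvalue, such as the constant-acceleration tracking model, in which the particles escape however many there are.

### 1.1 Interacting Particle Systems

Start from $\zeta_0^i=x$ for $1\le i\le N$. Given $\zeta_n=(\zeta_n^i)$, select $N$ parents $\hat\zeta_n^i$ independently from the population, with probabilities proportional to $e^{U(\zeta_n^j)}$. Then draw $\zeta_{n+1}^i\sim M(\hat\zeta_n^i,\cdot)$ independently. The approximations are
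$$\eta_n^N:=\frac1N\sum_{i=1}^N\delta_{\zeta_n^i},\qquad \gamma_{n,x}^N(\varphi):=\eta_n^N(\varphi)\prod_{p<n}\eta_p^N(e^U).$$
From any initial population, the last expression has mean $\eta_0^NQ_n(\varphi)$ (Del Moral, 2004).

### 1.2 Existing Conditions for Stability

Time-uniform error bounds were obtained by Del Moral and Guionnet (2001) under uniform mixing. On non-compact spaces, van Handel (2009) proved time-average consistency for ergodic signals, subject to tightness of the particles. Whiteley (2013) and Douc et al. (2014) bounded asymptotic variances, for which $N\to\infty$ is taken first. Oudjane and Rubenthaler (2005) treated non-ergodic signals by truncating the algorithm.

The closest works are Caffarel et al. (2024) and Del Moral, Gerber and Jasra (2026). Both prove time-uniform bounds for time-homogeneous models on non-compact spaces, the second at the rate $N^{-1/2}$. Both assume a geometric drift condition on $M$. The first also proves divergence for unstable linear Gaussian kernels, and conjectures that stability of $M$ is necessary and sufficient for uniform convergence.

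Kernels with unit roots lie between these positive and negative results. We shall see that the boundary of stability runs through them, and that it depends on the noise covariance and the potential as well as on the spectrum.

### 1.3 Setting and Main Result

Let $\mathsf X=\mathbb R^d$, let $H$ be a row vector, let $s>0$, and take
$$M(x,\cdot)=\mathcal N(Ax,\Sigma),\qquad U(x)=-\frac{(Hx)^2}{2s^2}.$$
We assume throughout:

**(H1)** $\Sigma$ is positive definite, $H\Sigma H^T=1$, and $H,HA,\dots,HA^{d-1}$ are linearly independent.

**(H2)** $A$ has no eigenvalue of modulus one other than $1$.

The second part of (H1) is a normalization and the third is observability. Let $k\ge0$ be the algebraic multiplicity of the eigenvalue $1$, and let $\Pi$ be its spectral projection. Put
$$b:=\Sigma H^T,\qquad L_j:=H(A-I)^{j-1}\Pi,\qquad b_j:=L_jb,\qquad b_*:=L_1\Sigma A^TH^T .$$
By observability, $L_1,\dots,L_k$ are coordinates on the range of $\Pi$. They satisfy $L_jA=L_j+L_{j+1}$ and $L_{k+1}=0$, so they play the roles of position, velocity, acceleration and so on.

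The criterion is the following.

**(C)** $A$ has spectral radius at most one, and one of these holds:

- $k=0$;
- $k=1$, and either $b_1>0$, or $b_1=0$ and $b_*>0$;
- $k=2$, $b_1>0$ and $b_2>0$.

Theorem 3.2 shows that (C) holds if and only if
$$\sup_{n\ge0}\mathbb E\big[(\eta_n^N(\varphi)-\eta_n(\varphi))^2\big]\le \frac{c\,\|\varphi\|_\infty^2}{N}$$
for some $c$, all $N$ and all bounded $\varphi$. It rests on Theorem 3.1, which classifies the particle system for each fixed $N$.

Theorem 3.1 also covers filtering. Consider a signal $X_n=AX_{n-1}+\xi_n^0$ with observations $Y_n=HX_n+s\varepsilon_n$, and subtract $X_n$ from every particle of the bootstrap filter. Both particle systems then take the form
$$\zeta_n^i=A\hat\zeta_{n-1}^i+\xi_n^i-\iota\xi_n^0,\qquad\text{with weights }\exp\Big(-\frac{(H\zeta_n^i-\iota s\varepsilon_n)^2}{2s^2}\Big).\tag{1.1}$$
Here the $\xi_n^i\sim\mathcal N(0,\Sigma)$ and $\varepsilon_n\sim\mathcal N(0,1)$ are independent. The value $\iota=0$ gives the system of Section 1.1, and $\iota=1$ gives the filter.

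The mechanism is as follows. Far from the origin, one particle receives all the offspring. Selection then acts as a push of fixed mean size in the direction $\pm b$, as in a best-of-$N$ evolution strategy (Beyer, 2001). In the language of control theory this is a relay feedback. Fuller (1969) showed that a relay driven by a linear functional cannot globally stabilize three or more integrators, and our result for $k\ge3$ is a stochastic counterpart of his.

For $k=2$ the relay sustains an oscillation, in which damping by selection and heating by noise have the same order. We compute their balance by averaging an energy over the oscillation, in the spirit of Freidlin and Wentzell (2012, Chapter 8). We then apply the Lyapunov method of Lamperti (1960).

Section 2 reduces the particle system to a relay recursion. Section 3 contains the two theorems and Section 4 gives examples. Supporting proofs are in Appendices A and B.

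## 2 Selection Far from the Origin

### 2.1 Notations and Conventions

For a population $z=(z^1,\dots,z^N)$, put
$$|z|:=\max_i|z^i|,\qquad \Delta(z):=\max_{i,j}|z^i-z^j|+\max_i|(I-\Pi)z^i| .$$
Let $\mathcal F_n$ contain everything up to and including the selection at time $n$, and let $\mathbb P_z$ be the law when $\hat\zeta_0=z$. The dynamics are symmetric under $z\mapsto-z$. Constants $c,C$ may change from line to line.

The chain $(\hat\zeta_n)$ is strong Feller, and its transition probabilities are mutually equivalent and charge every open set. Compact sets are therefore small. By standard theory (Meyn and Tweedie, 2009, Chapters 8–10 and 17), exactly one of the following holds.

- The chain is *transient*, and $|\hat\zeta_n|\to\infty$ almost surely.
- It is *null Harris recurrent*, and the fraction of time spent in any compact set tends to zero almost surely.
- It is *positive Harris recurrent*, and then so is $(\zeta_n)$.

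In particular, it is transient if from some state it avoids the unit ball forever with positive probability.

Define the residuals $t_n^i:=H\zeta_n^i-\iota s\varepsilon_n$ and put $t_n^*:=\min_i|t_n^i|$. The particle attaining this minimum is called the *best*. Let
$$\Xi_n:=\max_{0\le i\le N}|\xi_n^i|+|\varepsilon_n|+\max_{i\text{ selected}}\big((t_n^i)^2-(t_n^*)^2\big)^{1/2}.$$
A particle with $(t_n^i)^2-(t_n^*)^2>u^2$ has normalized weight at most $e^{-u^2/2s^2}$. Hence
$$\mathbb P(\Xi_n>u\mid\mathcal F_{n-1})\le CN^2e^{-cu^2}.\tag{2.1}$$
Observability, applied along an ancestral line, gives for $n\ge d$
$$|\hat\zeta_n|\le C\sum_{j=n-d+1}^n(t_j^*+\Xi_j).\tag{2.2}$$

Our estimates involve a scale $r\to\infty$. They are uniform over $2\le N\le r^D$, where $D$ is arbitrary and fixed, over times $n\le r^2$, and over the stated initial populations.

An event is *overwhelming* if its complement has probability $O(r^{-K})$ for every $K$. We write $X=\tilde O(Y)$ if, for some $C$, the event $|X|\le(\log r)^CY$ is overwhelming. Polynomially many such bounds hold simultaneously. Put
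$$\Lambda:=\log r,\qquad n_0:=d\lceil\Lambda^2\rceil .$$
By (2.1), the event $\Xi_n\le\Lambda$ is overwhelming.

Whenever we take expectations in such estimates, $|z|\le Cr$ and $A$ has spectral radius at most one. The variables concerned then have moments bounded by powers of $r$, so exceptional events contribute $O(r^{-K})$.

Finally, $W_N$ denotes the maximum of $N$ independent standard normal variables, and $m_N:=\mathbb EW_N\sim\sqrt{2\log N}$. By Gaussian concentration, $W_N-m_N$ is sub-Gaussian with variance parameter one.

### 2.2 The Relay Recursion

In this subsection $A$ has spectral radius at most one. The first lemma says that ties are rare when all residuals are large.

**Lemma 2.1.** *For $\mathcal F_{n-1}$-measurable $u\ge1$, let $\mathsf T_n(u)$ be the event that $\Xi_n\le\Lambda$, $t_n^*\ge u$, and some particle other than the best is selected at time $n$. Then $\mathbb P(\mathsf T_n(u)\mid\mathcal F_{n-1})\le C\Lambda^3/u$.*

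It follows that the population stays together, wherever it is.

**Lemma 2.2.** *Suppose $\Delta(z)\le r$. Then $\Delta(\hat\zeta_n)=\tilde O(1+\Delta(z))$ for $n\le n_0$, and $\Delta(\hat\zeta_n)=\tilde O(1)$ for $n\ge n_0$.*

Now let $k\ge1$. Define
$$Z_n:=A\hat\zeta_n^1,\qquad y_n:=L_1Z_n,\qquad\sigma_n:=\operatorname{sign}(y_n),$$
with $\operatorname{sign}(0)=1$. Let $I_n$ minimize $\sigma_{n-1}H\xi_n^i$ over $1\le i\le N$, and put $\chi_n:=\sigma_{n-1}(\xi_n^{I_n}-\iota\xi_n^0)$.

For $\xi\sim\mathcal N(0,\Sigma)$, the vector $\xi-bH\xi$ is independent of $H\xi$. Thus $\chi_n$ is independent of $\mathcal F_{n-1}$ and has the law of
$$-W_Nb+g,\qquad g\sim\mathcal N\big(0,(1+\iota)\Sigma-bb^T\big)\text{ independent of }W_N.\tag{2.3}$$
Define the remainder $R_n$ by
$$Z_n=A(Z_{n-1}+\sigma_{n-1}\chi_n)+R_n.\tag{2.4}$$

**Proposition 2.1.** *Suppose $\Delta(z)\le r$. Then $\sum_{n\le n_0}|R_n|=\tilde O(1+\Delta(z))$. Moreover, simultaneously for all intervals $I\subset(n_0,r^2]$,*
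$$\sum_{n\in I}|R_n|=\tilde O\Big(1+\sum_{n\in I}\frac1{1+|y_{n-1}|}\Big).\tag{2.5}$$

## 3 Long-Time Stability

### 3.1 The Stability Index

When $A$ has spectral radius at most one, we distinguish four cases:

- **I:** $k=0$.
- **II:** $k=1$ and $b_1>0$.
- **III:** $k=1$ and $b_1=0$.
- **IV:** $k=2$ and $b_2>0$.

In Cases III and IV we have $d\ge2$, so by observability neither $L_k$ nor $HA$ is a multiple of $H$. Consequently $\operatorname{Var}(L_kg)>0$, and
$$\nu_N:=\operatorname{Var}(L_k\chi_n)=(1+\iota)L_k\Sigma L_k^T-b_k^2(1-\operatorname{Var}W_N)$$
is bounded above and away from zero, uniformly in $N$.

For Case III, let $\psi$ be the centred normal density with variance $2HA(\Sigma-bb^T)A^TH^T>0$. With $W_j$ and $W'_{N-j}$ independent maxima, put
$$C_N:=m_N\sum_{j=1}^{N-1}\frac N{j(N-j)}\,\mathbb E\,\psi(W_j-W'_{N-j}).$$
The differences with $N/4\le j\le3N/4$ form a tight family, so $C_N\to\infty$.

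The *stability index* is
$$\beta_N:=\begin{cases}+\infty&\text{in Cases I and II},\\[2pt] \dfrac12+\dfrac{s^2b_*C_N}{\nu_N}&\text{in Case III},\\[8pt] \dfrac{3m_N^2b_1b_2}{\nu_N}-\dfrac12&\text{in Case IV},\\[6pt]-\infty&\text{for every other model.}\end{cases}$$
If (C) holds then $\beta_N\to\infty$. Otherwise $\beta_N\le1/2$ for every $N\ge2$.

**Theorem 3.1.** *Assume (H1)–(H2), and let $N\ge2$ and $\iota\in\{0,1\}$.*

*(a) The chain $(\hat\zeta_n)$ is transient if $\beta_N<0$ and recurrent if $\beta_N>0$.*

*(b) It is positive recurrent if $\beta_N>1$, and is not positive recurrent if $\beta_N<1$.*

*(c) If $k=2$ and $\beta_N>1$, the stationary moment of $|\hat\zeta_n|$ of order $q\ge0$ is finite for $q<\beta_N-1$ and infinite for $q>\beta_N-1$.*

**Theorem 3.2.** *Assume (H1)–(H2), let $\iota=0$ and fix $x\in\mathsf X$.*

*(a) Suppose (C) holds. There is $c<\infty$ such that, for all $N$ and all bounded measurable $\varphi$,*
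$$\sup_{n\ge0}\mathbb E\big[(\eta_n^N(\varphi)-\eta_n(\varphi))^2\big]\le c\|\varphi\|_\infty^2/N .$$
*For all large $N$, $n^{-1}\log\gamma_{n,x}^N(1)$ converges almost surely to a constant within $cN^{-1/2}$ of $\log\lambda$.*

*(b) Suppose (C) fails. Then for every $N\ge2$,*
$$n^{-1}\log\gamma_{n,x}^N(1)\to-\infty\ \text{ a.s.},\qquad \limsup_{n\to\infty}\mathbb E|\eta_n^N(e^U)-\eta_n(e^U)|\ge\lambda/d>0 .$$

### 3.2 Construction of the Proofs

We use three results, which are proved in Appendix B. The first covers the models outside Cases I–IV, including all those with $k\ge3$.

**Proposition 3.1.** *If $\beta_N=-\infty$, the chain is transient.*

For the remaining models, put $y=L_1Az^1$ and $v=L_2Az^1$. Define an energy $\mathcal E(z)$ and a coefficient $\kappa_N(\alpha)$ as follows.

| Case | $\mathcal E(z)$ | $\kappa_N(\alpha)$ |
|---|---|---|
| I | $0$ | not needed |
| II | $\lvert y\rvert$ | $-\alpha m_Nb_1$ |
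| III | $y^2$ | $2\nu_N\alpha(\alpha-\beta_N)$ |
| IV | $\frac12v^2+m_Nb_2\lvert y\rvert$ | $\frac13\nu_N\alpha(\alpha-\beta_N)$ |

Let $S:=\max(1,\mathcal E,\Delta^{40})$, and write $\mathcal E_n$ and $S_n$ for the values at $\hat\zeta_n$. Uniformly in $N$,
$$|z|\le CS(z),\qquad S(z)\le C(|z|+\log N)^{40}.\tag{3.1}$$
If $S(z)\le r$, then Lemma 2.2, (2.4) and Proposition 2.1 give
$$\mathcal E_n=\mathcal E_0+\tilde O(r^{0.525}),\qquad S_n=\tilde O(r),\qquad n\le n_0.\tag{3.2}$$

**Proposition 3.2.** *In Cases II–IV, suppose $r/4\le\mathcal E(z)\le S(z)\le r$ and put $T:=\lceil r^{0.55}\rceil$. The event*
$$\mathcal A:=\{\mathcal E_0/2\le\mathcal E_n\le2\mathcal E_0\text{ for }n\le T,\quad S_n=\mathcal E_n\text{ for }n_0\le n\le T\}$$
*is overwhelming. For each real $\alpha$, uniformly in $z$ and $N\le r^D$,*
$$\mathbb E_z[\mathcal E_T^\alpha;\mathcal A]=\mathcal E_0^\alpha+\big(\kappa_N(\alpha)+o(1)\big)\mathcal E_0^{\alpha-1}T.\tag{3.3}$$
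*In Case IV it is also overwhelming that $m_Nb_2|y_n|\ge\mathcal E_0/2$ for at least $cT$ times $n<T$.*

The third result concerns the exact formulae. Write $\bar Q_n:=\lambda^{-n}Q_n$.

**Lemma 3.1.** *Under (H1), the assumptions of the linear variance bound of Whiteley et al. (2012, Theorem 3.2) hold. There exist $\lambda\in(0,1]$, a probability measure $\mu_0$, a bounded function $h_0\ge ce^{-C|\cdot|^2}$ and $B>0$ such that $Qh_0=\lambda h_0$, $\mu_0Q=\lambda\mu_0$ and*
$$\|\bar Q_n\varphi-h_0\mu_0(\varphi)\|_\infty\le Ce^{-Bn}\|\varphi\|_\infty.\tag{3.4}$$

**Proof of Theorem 3.1.** By Proposition 3.1, we may assume one of Cases I–IV.

*Recurrence and finite moments.* Fix $0<\alpha<\beta_N$. From a state with $r:=S(z)$ large, run a block of $T(z)$ steps, chosen as follows.

If $\mathcal E(z)<r/4$, take $T(z)=n_0$. By (3.2) and Lemma 2.2, the event $S_{n_0}\le r/2$ is overwhelming, so the mean of $S^\alpha$ falls by at least $cr^\alpha$. Otherwise take $T(z)=T$. By (3.3), the mean of $S^\alpha$ falls by at least $cr^{\alpha-1}T$. In both cases, outside a compact set $\mathcal C=\{S\le r_0\}$,
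$$\mathbb E_zS_{T(z)}^\alpha\le S(z)^\alpha-cT(z)S(z)^{\alpha-1}.\tag{3.5}$$

Along successive blocks, stopped in $\mathcal C$, the process $S^\alpha$ is thus a supermartingale. Almost surely it is bounded and the values of $S^{\alpha-1}$ have a finite sum. There are therefore finitely many blocks, so $\mathcal C$ is reached and the chain is recurrent.

Now let $\alpha=q+1\ge1$. The expected sum of $S_n^q$ over a block is $\tilde O(r^q)$ for the first type of block and at most $CTr^q$ for the second. In each case this is at most a constant times the decrease found above. Let $\tau$ be the hitting time of $\mathcal C$, and put $Gf(z):=\mathbb E_z\sum_{n<\tau}f(\hat\zeta_n)$. Summing over blocks gives
$$G(S^q)\le CS^{q+1},\qquad0\le q<\beta_N-1.\tag{3.6}$$
By Kac's formula for excursions from $\mathcal C$, the invariant measure integrates $S^q$. Taking $q=0$ proves positive recurrence, and general $q$ proves the first half of (c).

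*Transience.* It remains to consider finite $\beta_N$. Start from $z$ with $S(z)=\mathcal E(z)>r_0$, where $r_0$ is large. Run successive blocks of Proposition 3.2, each with $r$ equal to the current energy. Stop when $\mathcal A$ fails or when a block ends with energy at most $r_0$. A block in which $\mathcal A$ holds avoids the unit ball.

Suppose $\beta_N<\alpha<0$, so that $\kappa_N(\alpha)<0$. Consider the process which equals $\mathcal E^\alpha$ before stopping and $r_0^\alpha$ afterwards. By (3.3) it is a supermartingale. The probability of ever stopping is therefore at most $(\mathcal E(z)/r_0)^\alpha<1$, and the chain is transient.

*Infinite moments.* Let $q>\beta_N-1$, with $q=0$ in Case III and $q\ge0$ in Case IV. Suppose that an invariant probability measure integrates $(1+|z|)^q$. By Kac's formula, the sum of $(1+|\hat\zeta_n|)^q$ until the unit ball is reached has finite mean for almost every starting point. Choose such a point with $S(z)=\mathcal E(z)>r_0$.

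Let $E_j$ and $T_j$ be the initial energy and the length of the $j$th block. Proposition 3.2 gives $\mathbb E\sum_jT_jE_j^q<\infty$, where the sum is over the blocks that are run. Freeze $E_j$ on stopping, setting it to zero if $\mathcal A$ has failed. Then (3.3) with $\alpha=q+1$ gives $\sup_j\mathbb EE_j^{q+1}<\infty$.

Take $\max(\beta_N,0)<\alpha<q+1$. By (3.3), $(E_j^\alpha)$ is a submartingale, and by the last bound it is uniformly integrable. By recurrence its limit is at most $r_0^\alpha<E_0^\alpha$. This contradiction completes (b) and (c). ∎

**Proof of Theorem 3.2.** *Part (b).* Here $\beta_N<1$, so the chain spends a vanishing fraction of time in each compact set. By (2.1), the time averages of $\Xi_n$ are almost surely bounded. Then (2.2) shows that, for every $u$, the set $\{n:t_n^*>u\}$ has lower density at least $1/d$ almost surely. Both assertions follow, since $\eta_n^N(e^U)\le e^{-(t_n^*)^2/2s^2}$ and $\eta_n(e^U)\to\mu_0(e^U)=\lambda$.

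*Part (a).* We may take $N$ large. The proof has four steps.

*Step 1: a time-uniform moment bound.* Take $q=50$, $D=40(q+3)$ and $r_0=N^{1/D}$. Since $\beta_N\to\infty$ and (3.3) is uniform in $N\le r^D$, inequality (3.6) holds for the exponents $q$, $q+1$ and $q+2$, with constants independent of $N$.

Since $G^3f(z)=\mathbb E_z\sum_{n<\tau}\binom{n+2}2f(\hat\zeta_n)$, we obtain
$$\mathbb E_z[S_n^q;n<\tau]\le C(n+1)^{-2}S(z)^{q+3}.$$
Decompose according to the last visit to $\mathcal C$, and use (3.1). This gives
$$\sup_n\mathbb ES_n^q\le r_0^q+CS_0^{q+3}+C\sup_{z\in\mathcal C}\mathbb E_zS_1^{q+3}\le CN.$$
Consequently
$$\sup_n\mathbb E|\zeta_n|^{50}\le CN,\qquad\sup_n\mathbb P(|\zeta_n|>N^{1/10})\le CN^{-4}.\tag{3.7}$$

*Step 2: a well-placed population remains so.* Put $\Phi_j(\eta):=\eta Q_j/\eta Q_j(1)$. For probability measures $\eta$ and $\eta'$,
$$\Phi_j(\eta)(\varphi)-\Phi_j(\eta')(\varphi)=\frac{(\eta-\eta')(f)}{\eta\bar Q_j(1)},\qquad f:=\bar Q_j\big(\varphi-\Phi_j(\eta')(\varphi)\big).$$
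The eigenfunction equation and (3.4) give
$$\eta\bar Q_j(1)\ge\frac{\eta(h_0)}{\|h_0\|_\infty},\qquad|\Phi_j(\eta')(\varphi)-\mu_0(\varphi)|+\|f\|_\infty\le\frac{Ce^{-Bj}\|\varphi\|_\infty}{\eta'(h_0)}.\tag{3.8}$$
We apply these bounds to the decomposition of Del Moral and Guionnet (2001),
$$\eta_n^N-\Phi_{n-m}(\eta_m^N)=\sum_{p=m+1}^n\big[\Phi_{n-p}(\eta_p^N)-\Phi_{n-p}(\Phi_1(\eta_{p-1}^N))\big],\tag{3.9}$$
on events where the denominators are bounded below. A related localization is used by Del Moral, Gerber and Jasra (2026).

Let $c_0:=\min(1/2,h_0(x))$. Since $\Phi_\ell(\eta)(h_0)=\eta(h_0)/\eta\bar Q_\ell(1)$, (3.4) provides $\ell$ such that $\eta(h_0)\ge c_0$ implies $\Phi_\ell(\eta)(h_0)\ge3/4$. Also $\Phi_1(\eta)(h_0)\ge\lambda\eta(h_0)$, because $U\le0$.

Given $\zeta_{p-1}$, the particles $\zeta_p^i$ are independent with law $\Phi_1(\eta_{p-1}^N)$. Suppose $\eta_m^N(h_0)\ge c_0$. Apply Hoeffding's inequality first to $h_0$, and then to the terms of (3.9) with $\varphi=h_0$. With conditional probability at least $1-Ce^{-cN}$,
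$$\min_{j\le\ell}\eta_{m+j}^N(h_0)\ge c_1:=c_0(\lambda/2)^\ell,\qquad\eta_{m+\ell}^N(h_0)\ge c_0.\tag{3.10}$$

*Step 3: recovery.* Suppose $|\zeta_m|\le N^{1/10}$. Then $e_m:=\eta_m^N(h_0)\ge e^{-N^{1/4}}$. By (3.4) there is a multiple $J=O(N^{1/4})$ of $\ell$, depending only on $N$, such that $\eta_m^N\bar Q_J(1)\le\frac32e_m$.

Put $\Gamma:=\lambda^{-J}\prod_{j<J}\eta_{m+j}^N(e^U)\le\lambda^{-J}$. Unbiasedness gives
$$\mathbb E\big[\Gamma\,(\eta_{m+J}^N(h_0)-\tfrac12)\mid\zeta_m\big]=e_m-\tfrac12\eta_m^N\bar Q_J(1)\ge e_m/4 .$$
Hence $\eta_{m+J}^N(h_0)\ge1/2$ with conditional probability at least $\varpi:=e^{-CN^{1/4}}$.

Let $p_j:=\mathbb P(\eta_{jJ}^N(h_0)<c_0)$, so that $p_0=0$. By (3.7) and (3.10),
$$p_{j+1}\le p_j-\varpi(p_j-CN^{-4})+CJe^{-cN}.$$
Thus $\sup_jp_j\le CN^{-4}$. Another use of (3.10) gives
$$\sup_n\mathbb P(\eta_n^N(h_0)<c_1)\le CN^{-4}.\tag{3.11}$$

*Step 4: conclusion.* Use (3.9) with $m=\max(n-N,0)$. Outside an event of probability $CN^{-3}$, we have $\eta_p^N(h_0)\ge c_1$ for all $m\le p\le n$. Restricted to this event, the $p$th term has $L^2$ norm at most $Ce^{-B(n-p)}N^{-1/2}\|\varphi\|_\infty$, by (3.8).

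The difference $\Phi_{n-m}(\eta_m^N)(\varphi)-\eta_n(\varphi)$ vanishes if $m=0$. Otherwise it is at most $Ce^{-BN}\|\varphi\|_\infty$ on the same event. This proves the mean square bound.

The ergodic theorem gives an almost sure constant limit for $n^{-1}\sum_{p<n}\log\eta_p^N(e^U)$. If $\eta_p^N(h_0)\ge c_1$, then $\eta_p^N(e^U)\ge\lambda c_1/\|h_0\|_\infty$. In general $|\log\eta_p^N(e^U)|\le C|\zeta_p|^2$. The mean square bound, (3.7), (3.11) and the Cauchy–Schwarz inequality therefore give
$$\limsup_p\mathbb E|\log\eta_p^N(e^U)-\log\lambda|\le CN^{-1/2}.$$
Fatou's lemma completes the proof. ∎

**Remark 3.1.** Step 2 does not use (C). Together with Step 4, it bounds the mean square error by $C(N^{-1}+ne^{-cN})\|\varphi\|_\infty^2$ for every model. The failure in Theorem 3.2(b) is thus certain, but it takes a time at least exponential in $N$ to appear.

## 4 Examples

### 4.1 Simple Unit Roots

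For the Gaussian random walk of Whiteley et al. (2012), $d=k=1$ and $b_1=1$. Two particles already give positive recurrence, and (C) holds.

Now add a stationary component. Take $A=\operatorname{diag}(1,\alpha)$ with $|\alpha|<1$, and $H$ proportional to $(1,1)$. Then $b_1$ has the sign of $\Sigma_{11}+\Sigma_{12}$. If this is negative, the system is transient for every $N\ge2$, although a single particle is recurrent. Here selection causes the escape: noise which improves the present residual moves the random walk component, on average, in the wrong direction.

If $\Sigma_{11}+\Sigma_{12}=0$, then $b_*$ is a positive multiple of $(1-\alpha)\Sigma_{11}$. For large $N$ the population is then confined by the rare steps at which two parents survive.

### 4.2 Double Unit Roots

Let $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $H=(1,0)$.

#### 4.2.1 The Constant-Velocity Model

Sampled integrated Brownian motion has $\Sigma=\begin{pmatrix}1&3/2\\3/2&3\end{pmatrix}$ after normalization. For every observation noise level $s$,
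$$\beta_N=\frac{6m_N^2}{1+4\iota+3\operatorname{Var}W_N}-\frac12 .$$
The standard values of the moments of Gaussian maxima give:

| $N$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\beta_N$ for $\iota=0$ | 0.13 | 1.10 | 2.07 | 2.96 | 3.79 |
| $\beta_N$ for $\iota=1$ | −0.23 | 0.14 | 0.48 | 0.78 | 1.04 |

With two particles, the bootstrap filter eventually loses the target for good. With three, four or five it always finds the target again, but the mean time to do so is infinite. With six its error has a stationary law. For every $N$, sufficiently high moments of the stationary error are infinite.

#### 4.2.2 The Local Linear Trend

Take $\Sigma=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}$ with $|\theta|<1$, so that $b_1=1$ and $b_2=\theta$. For $\theta\le0$ the system is transient for every $N\ge2$. This includes the usual model with independent level and slope noises.

For $\theta>0$, the least $N$ giving positive recurrence satisfies $\log N\sim(1+\iota)/(4\theta)$ as $\theta\downarrow0$.

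### 4.3 Unit Roots of Higher Multiplicity

The constant-acceleration model has $k=3$. For every positive definite noise covariance, every $s$ and every $N\ge2$, the error of the bootstrap filter satisfies $|\hat\zeta_n|\to\infty$ almost surely. The Kalman filter for the same model has bounded error covariance, by observability.

## 5 Summary

For the models satisfying (H1)–(H2), condition (C) is necessary and sufficient for time-uniform accuracy and for consistent long-run estimation of the principal eigenvalue. For fixed $N$, the index $\beta_N$ governs the long-time behaviour of both the Feynman–Kac particle system and the bootstrap filter.

We have not decided recurrence at $\beta_N=0$ or positive recurrence at $\beta_N=1$. We have also not treated potentials of higher rank or other eigenvalues on the unit circle, where several oscillations can interact. For the filter, no claim is made about accuracy as $N\to\infty$.

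## Appendix A: Proofs for Section 2

**Proof of Lemma 2.1.** Condition on $\mathcal F_{n-1}$, $\xi_n^0$ and $\varepsilon_n$. The residuals are then independent normal variables of unit variance, with noise terms $H\xi_n^i$.

Let $\Gamma$ be the gap between the two smallest absolute residuals, and put $\delta:=\Lambda^2/u$. On $\mathsf T_n(u)$ we have $2u\Gamma\le\Lambda^2$. Hence $\mathsf T_n(u)$ is contained in
$$E:=\{t_n^*\ge u,\ \Gamma<\delta,\ \max_i|H\xi_n^i|\le C\Lambda\}.$$

For an integer $0\le j\le1/(\delta\Lambda)$, move the best residual towards zero by $j\delta$. On $E$ this preserves its index and its sign, so the map is injective and preserves volume. It reduces the Gaussian density by at most a constant factor, because $j\delta\le1/\Lambda$. Its image lies in $\{j\delta\le\Gamma<(j+1)\delta\}$.

There are at least $1/(\delta\Lambda)$ such images and they are disjoint. Thus $\mathbb P(E)\le C\delta\Lambda$. ∎

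**Proof of Lemma 2.2.** We have $\|A^j\|\le C(1+j)^d$ and $\|A^j(I-\Pi)\|\le Ce^{-cj}$. Following ancestral lines gives the first assertion. It also bounds the stable components by $\tilde O(1)$ for $n\ge n_0$.

It remains to bound the diameter at a time $n\ge n_0$. Divide the last $n_0$ steps into groups of $d$. By Lemma 2.1, each group contains an event $\mathsf T_j(\Lambda^4)$ with conditional probability at most $1/2$. It is therefore overwhelming that some group contains none.

If $t_j^*\ge\Lambda^4$ at some step of that group, then $\hat\zeta_j$ consists of copies of one point. Otherwise (2.2) gives $|\hat\zeta_j|\le C\Lambda^4$ at its last step. In both cases the diameter is $\tilde O(1)$ at a time at most $n_0$ steps before $n$, and hence also at time $n$. ∎

**Proof of Proposition 2.1.** We have $|R_n|\le C(\Delta(\hat\zeta_{n-1})+\Xi_n)$. This proves the first assertion and shows that $R_n=\tilde O(1)$ for $n>n_0$. It remains to count the non-zero remainders.

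By Lemma 2.2 there is a power $\Lambda_1$ of $\Lambda$ such that, overwhelmingly, $|t_n^i-y_{n-1}|\le\Lambda_1$ for all $i$ and all $n>n_0$. Let $B_n$ be the event that $|y_{n-1}|<2\Lambda_1$ or that $\mathsf T_n(|y_{n-1}|/2)$ occurs. By Lemma 2.1,
$$\mathbb P(B_n\mid\mathcal F_{n-1})\le\Lambda^C/(1+|y_{n-1}|).$$

Suppose that $n>n_0+1$ and that neither $B_{n-1}$ nor $B_n$ occurs. On the overwhelming events above, generation $n$ has a single parent, all its residuals have sign $\sigma_{n-1}$, and only particle $I_n$ is selected. Thus $R_n=0$.

Finally, $\exp\sum_{n\in I}\big(\mathbb I_{B_n}-2\mathbb P(B_n\mid\mathcal F_{n-1})\big)$ has mean at most one. By Markov's inequality and a union bound, it is overwhelming that the exponent is at most $\Lambda^2$ for all intervals $I$. This gives (2.5). ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 3.1

Here $N$ is fixed. Suppose first that $\ell A=\mu\ell$ for a non-zero complex row vector $\ell$, with $|\mu|>1$. Along any ancestral line, $\mu^{-n}\ell\hat\zeta_n^i$ differs from its initial value by at most $C\sum_p|\mu|^{-p}\Xi_p$. This sum has bounded mean. A population with all $|\ell z^i|$ large therefore avoids the unit ball with positive probability.

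Now let the spectral radius be one. Put $a:=m_Nb_k$ and $x_{j,n}:=L_jZ_n$. By (2.4),
$$\begin{aligned}x_{j,n}&=x_{j,n-1}+x_{j+1,n-1}+\tilde O(1)+L_jR_n,\qquad j<k,\\x_{k,n}&=x_{k,n-1}+\sigma_{n-1}L_k\chi_n+L_kR_n,\end{aligned}\tag{B.1}$$
and $\mathbb EL_k\chi_n=-a$.

In each of the three remaining cases we define populations *of level $r$*. The definition always includes $\Delta(z)\le r^{0.1}$, which Lemma 2.2 restores at the end of each stage. We show that from level $r$, with probability at least $1-r^{-c}$, the chain reaches a level of at least $3r/2$ without entering the unit ball. From a high initial level the failure probabilities sum to less than one, which proves transience.

**The case $b_k<0$.** Level $r$ means that $x_{j,0}\ge r$ for all $j$. Run $\lceil4r/|a|\rceil$ steps. Until some coordinate falls below $r/2$, Proposition 2.1 gives $\sum|R_n|=\tilde O(r^{0.1})$. Hence
$$x_{k,n}=x_{k,0}+|a|n+\tilde O(r^{1/2}),$$
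and every other coordinate increases by at least $r/4$ per step. So no coordinate falls below $r/2$, and level $2r$ is reached.

**The case $b_k>0$, $k\ge3$.** Suppose that all $x_{j,0}\ge0$, not all zero, and put
$$f(t):=\sum_{j=0}^{k-1}x_{j+1,0}\frac{t^j}{j!}-a\frac{t^k}{k!}.$$
Since $f(t)/t^k$ is strictly decreasing, $f$ has a unique positive zero $r$. We say that $z$ and $-z$ have level $r$ if in addition
$$x_{2,0}\ge c_2r^{k-1},\qquad c_2:=\frac a{2\,k!\,(2k)^{k-1}}.$$
Such populations exist for every $r$: take $x_{2,0}=ar^{k-1}/k!$ and the other coordinates zero.

There are weights $w_i\ge0$ with sum one such that
$$f(ur)=\frac{ar^k}{k!}\sum_{i=0}^{k-1}w_i(u^i-u^k).$$
Keeping the term $i=1$, and then differentiating the full sum at $u=1$, we obtain
$$f(ur)\ge c_2r^ku(1-u)\quad(0\le u\le1),\qquad\frac jk\le\frac{-f^{(j)}(r)}{ar^{k-j}/(k-j)!}\le1\quad(1\le j<k).\tag{B.2}$$

By (B.1), $x_{j+1,n}=\tilde O(r^{k-j})$ for $n\le2r$. In particular $x_{2,n}\ge c_2r^{k-1}/2$ for $n\le r^{0.6}$, so $y_n\ge r$ for $1\le n\le r^{0.6}$.

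Up to the first time $n\ge1$ at which $y_n<r$, the sign in (B.1) is positive and $\sum|R_n|=\tilde O(r^{0.1})$. Successive summation of (B.1) then gives
$$x_{j+1,n}=f^{(j)}(n)+\tilde O(r^{k-j-1/2}),\qquad0\le j<k .$$
By the first part of (B.2), that time is later than $r-r^{0.6}$.

Continue to time $n':=\lceil r+r^{0.6}\rceil$. During these last steps the crude bounds on the increments give $x_{j+1,n}=f^{(j)}(r)+\tilde O(r^{k-j-0.4})$ for $j\ge1$. Summing the increments of $y_n$,
$$y_{n'}=f'(r)(n'-r)+\tilde O(r^{k-1/2}).$$
Thus all coordinates of $-Z_{n'}$ are positive, and $|y_{n'}|=o(r^k)$.

Let $r'$ be the positive zero of the polynomial associated with $-Z_{n'}$. Comparing its two highest terms and using (B.2),
$$r'\ge k|x_{k,n'}|/a\ge(k-1-o(1))\,r\ge3r/2 .$$
This is where $k\ge3$ is essential.

By the upper bounds in (B.2), the new polynomial at $t=2kr$ is at most
$$\frac a{k!}\big((t+r)^k-2t^k\big)+o(r^k)<0.$$
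So $r'\le2kr$, and $|x_{2,n'}|\ge(1-o(1))ar^{k-1}/k!\ge c_2(r')^{k-1}$. Level $r'$ has been reached. Throughout the stage, either $|y_n|$ or $|x_{2,n}|$ was at least $r$.

**The case $b_k=0$, $k\ge2$.** Put $(p_n,q_n):=(x_{k-1,n},x_{k,n})$ and $\|(p,q)\|:=\max(|p|^{2/3},q^2)$. Level $r$ means $\|(p_0,q_0)\|\ge r$. Let $T:=\lceil r^{1.04}\rceil$ and $u:=\lceil r^{0.96}\rceil$.

By (2.3), the variables $\sigma_{n-1}L_k\chi_n$ are independent, identically distributed centred normals. With the same initial values as $(p_n,q_n)$, define
$$\tilde q_n:=\tilde q_{n-1}+\sigma_{n-1}L_k\chi_n,\qquad\tilde p_n:=\tilde p_{n-1}+\tilde q_{n-1}.$$
For $n\ge2$ this pair has density at most $Cn^{-2}$. Its norm is therefore at most $w$ with probability at most $Cw^2/n^2$.

If its norm is at most $u$ at time $n$, then it is $\tilde O(u+j)$ at times $n\pm j$. This excludes $n\le r^{0.99}$. For later times, a union bound over the multiples of $u$ gives probability $\tilde O(u/r^{0.99})$. So with probability at least $1-r^{-0.02}$, the norm exceeds $u$ up to time $T$ and exceeds $4r$ at time $T$. We work on this event.

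Divide $(n_0,T]$ into $O(r^{0.12})$ intervals of length at most $r^{0.92}$. On each, $\tilde q$ varies by $\tilde O(r^{0.46})$. Hence either $|\tilde q|\ge r^{0.48}/2$ throughout the interval, or $|\tilde p|\ge r^{1.44}$ throughout it, in each case with constant sign.

Up to the first time at which $\sum|R_n|$ exceeds $r^{0.2}$, we have
$$q_n-\tilde q_n=O(r^{0.2}),\qquad p_n-\tilde p_n=\tilde O(r^{1.24}).\tag{B.3}$$
Up to that time, the same alternative therefore holds for $(p_n,q_n)$, with the bounds halved.

Suppose that a coordinate $x_j$ with $j\ge2$ has constant sign and modulus at least $r^{0.3}$ on an interval. By (B.1), $x_{j-1}$ is monotone there, with steps of size at least $r^{0.3}/2$. After removing at most five times, we are left with at most two intervals on which $x_{j-1}$ has the same property.

Iterating down to $x_1=y$ shows that $\sum(1+|y_n|)^{-1}=O(1)$ on each of our intervals. When $k=2$ and $p=y$ is the large coordinate, this bound is immediate. Proposition 2.1 now gives $\sum|R_n|=\tilde O(r^{0.12})$. So (B.3) holds up to time $T$, and level $2r$ is reached. ∎

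### B.2 Proof of Proposition 3.2

Put $\rho:=\sqrt r$, so that $T=\lceil\rho^{1.1}\rceil$, and let $\delta:=\mathcal E_T-\mathcal E_0$. In each case we show that $\max_{n\le T}|\mathcal E_n-\mathcal E_0|=\tilde O(\rho^{1.55})$. With Lemma 2.2, this makes $\mathcal A$ overwhelming. Taylor's formula then gives
$$\mathbb E[\mathcal E_T^\alpha;\mathcal A]=\mathcal E_0^\alpha+\alpha\mathcal E_0^{\alpha-1}\Big(\mathbb E\delta+\frac{\alpha-1}{2\mathcal E_0}\mathbb E\delta^2+o(T)\Big).\tag{B.4}$$
It remains to compute the two moments.

**Case II.** The sign of $y_n$ does not change during the block, because its total displacement is $\tilde O(T)$. By (2.4) and Proposition 2.1,
$$\mathcal E_n-\mathcal E_0=-m_Nb_1n+\tilde O(\sqrt T).$$
Substitution in (B.4) gives (3.3).

**Case IV.** Put $a:=m_Nb_2$, which lies between $c$ and $C\Lambda$. Write $v_n:=L_2Z_n$ and $\chi_{j,n}:=L_j\chi_n$. Then
$$\begin{aligned}v_n&=v_{n-1}+\sigma_{n-1}\chi_{2,n}+L_2R_n,\\y_n&=y_{n-1}+v_{n-1}+\sigma_{n-1}(\chi_{1,n}+\chi_{2,n})+L_1R_n.\end{aligned}$$
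Call $n$ a *crossing* if $\sigma_n\ne\sigma_{n-1}$. By (3.2), the first $n_0$ steps change the energy by $\tilde O(\rho^{1.05})$. All sums below start after $n_0$.

*Step 1: the energy is nearly constant.* We work up to time $2T$, or until the energy leaves $[r/8,2r]$ if that is sooner. In the strip $|y|\le r/(16a)$ we then have $\rho/\sqrt8\le|v|\le2\rho$, while $v$ changes by $\tilde O(1)$ per step.

Each visit to the strip is therefore a monotone passage through it, and a complete passage lasts at least $c\rho/a$ steps. There are $\tilde O(\rho^{0.1})$ passages, and each contributes $O(1)$ to $\sum(1+|y_n|)^{-1}$. By (2.5), $\sum|R_n|=\tilde O(\rho^{0.1})$.

Direct expansion gives
$$\begin{aligned}\mathcal E_n-\mathcal E_{n-1}={}&\sigma_{n-1}v_{n-1}(\chi_{2,n}+a)+\tfrac12\chi_{2,n}^2+a(\chi_{1,n}+\chi_{2,n})\\&+2a|y_n|\,\mathbb I_{\{n\text{ is a crossing}\}}+\tilde O(\rho|R_n|).\end{aligned}\tag{B.5}$$
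The first terms are martingale differences, and their partial sums are $\tilde O(\rho\sqrt T)$. The other terms sum to $\tilde O(T)$. Thus $\mathcal E_n=\mathcal E_0+\tilde O(\rho^{1.55})$, and the energy does not leave $[r/8,2r]$ before time $2T$.

*Step 2: two averaging identities.* We have
$$y_nv_n-y_{n-1}v_{n-1}=v_{n-1}^2+|y_{n-1}|\chi_{2,n}+\tilde O(\rho+r|R_n|).$$
Summing up to $T$ gives $\sum(v_n^2-a|y_n|)=\tilde O(\rho^3)$. By Step 1, $\sum(\frac12v_n^2+a|y_n|)=\mathcal E_0T+\tilde O(\rho^3)$. Hence
$$\sum v_n^2=\tfrac23\mathcal E_0T+\tilde O(\rho^3),\qquad\sum a|y_n|=\tfrac23\mathcal E_0T+\tilde O(\rho^3).$$
Here $\mathcal E_0T$ has order $\rho^{3.1}$. Since $a|y_n|\le2\mathcal E_0$, the second identity proves the last assertion of the proposition. The first identity and (B.5) give
$$\mathbb E\delta^2=\big(\tfrac23\nu_N+o(1)\big)\mathcal E_0T.\tag{B.6}$$

Similarly,
$$\sigma_nv_n-\sigma_{n-1}v_{n-1}=\chi_{2,n}+2|v_n|\,\mathbb I_{\{n\text{ is a crossing}\}}+O(|R_n|).$$
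Summing this gives
$$\sum_{\text{crossings }n\le T}|v_n|=\tfrac12aT+\tilde O(\rho).\tag{B.7}$$

*Step 3: the overshoot at a crossing is nearly uniform.* Let $\tau\in(n_0,T]$ be a time at which $|y|$ passes from above $\rho^{1.8}$ to at most $\rho^{1.8}$. Every crossing up to $T$, except possibly the first, follows such a time. By symmetry suppose $y_\tau<0<v_\tau$, and let $\tau'$ be the next crossing.

Define $\tilde Z_\tau:=Z_\tau$ and $\tilde Z_n:=A(\tilde Z_{n-1}-\chi_n)$, with coordinates $(\tilde y_n,\tilde v_n)$. We have $\tau'-\tau=O(\rho^{0.8})$, and by (2.5) the remainders in this interval sum to $\tilde O(1)$. Up to time $\tau'$, therefore,
$$y_n-\tilde y_n=\tilde O(\rho^{0.8}),\qquad v_n-\tilde v_n=\tilde O(1).$$

Let $\ell$ be the first integer with $\mathbb E[\tilde y_{\tau+\ell}\mid\mathcal F_\tau]\ge0$, and put $\bar v:=v_\tau+a\ell$. Both are $\mathcal F_\tau$-measurable, of orders $\rho^{0.8}$ and $\rho$ respectively.

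The fluctuations of $\tilde y$ about its conditional mean are $\tilde O(\rho^{1.2})$, so $\tau'-\tau-\ell=\tilde O(\rho^{0.2})$. Between times $\tau+\ell$ and $\tau'$, the increments of $\tilde y$ are $\bar v+\tilde O(\rho^{0.4})$. It follows that
$$y_{\tau'}=\tilde y_{\tau+\ell}+(\tau'-\tau-\ell)\bar v+\tilde O(\rho^{0.8}).$$
Also $v_{\tau'}=\bar v+\tilde O(\rho^{0.4})$ and $0\le y_{\tau'}\le\bar v+\tilde O(\rho^{0.4})$.

By (2.3), given $\mathcal F_\tau$, the variable $\tilde y_{\tau+\ell}$ contains an independent Gaussian summand with variance
$$\sum_{j=1}^\ell\operatorname{Var}(L_1g+jL_2g)\ge c\ell^3\ge c\rho^{2.4}.$$
The fractional part $\Theta$ of $\tilde y_{\tau+\ell}/\bar v$ therefore has conditional density $1+O(\rho^{-0.2})$ on $[0,1]$.

Unless $\Theta$ is within $\Lambda^C\rho^{-0.2}$ of an endpoint, we have $y_{\tau'}=\Theta\bar v+\tilde O(\rho^{0.8})$, and $|y_n|\ge\rho^{0.8}$ throughout the passage. So each such passage contributes, in expectation, $\tilde O(\rho^{0.8})$ to the sum of $2|y_n|-|v_n|$ over crossings, and $\tilde O(\rho^{-0.2})$ to $\sum(1+|y_n|)^{-1}$.

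There are $\tilde O(\rho^{0.1})$ passages. Bound the first and the last as in Step 1, and use (B.7) and (2.5). This gives
$$\mathbb E\sum_{\text{crossings }n\le T}2|y_n|=\tfrac12aT+\tilde O(\rho),\qquad\mathbb E\sum_{n_0<n\le T}|R_n|=\tilde O(1).$$

*Step 4: the mean.* Taking expectations in (B.5),
$$\begin{aligned}\mathbb E\delta&=T\big[\tfrac12(\nu_N+a^2)-a(m_Nb_1+a)+\tfrac12a^2\big]+\tilde O(\rho^{1.05})\\&=T\big(\tfrac12\nu_N-m_N^2b_1b_2+o(1)\big).\end{aligned}$$
With (B.6), the bracket in (B.4) equals $T\big(\frac13\nu_N(\alpha-\beta_N)+o(1)\big)$, as required.

**Case III.** By symmetry take $y_0\in[\rho/2,\rho]$. Here $L_1\chi_n\sim\mathcal N(0,\nu_N)$. While $y_n\ge\rho/4$, Proposition 2.1 gives $\sum|R_n|=\tilde O(\rho^{0.1})$. So for $n\le2T$,
$$y_n-y_0=\sum_{p\le n}L_1\chi_p+\tilde O(\rho^{0.1})=\tilde O(\rho^{0.55}).$$
Since $\delta=2y_0(y_T-y_0)+(y_T-y_0)^2$, we obtain
$$\mathbb E\delta^2=(4\nu_N+o(1))\mathcal E_0T,\qquad\mathbb E\delta=(\nu_N+o(1))T+2y_0\,\mathbb E\sum_{n\le T}L_1R_n .$$
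By (B.4), it suffices to prove
$$\mathbb E\sum_{n\le T}L_1R_n=-\big(s^2b_*C_N+o(1)\big)T/y_0.\tag{B.8}$$

The first $n_0+1$ terms contribute $\tilde O(\rho^{0.05})$, which is negligible. Call a later step a *tie* if a particle other than the best is selected. A remainder $R_n$ is non-zero only if step $n-1$ or step $n$ is a tie.

By Lemma 2.1, a given step is a tie with probability $\tilde O(\rho^{-1})$, and two given consecutive steps are both ties with probability $\tilde O(\rho^{-2})$. Events of the latter order contribute $\tilde O(T\rho^{-2})$ to (B.8), so they may be included or discarded freely.

For an isolated tie at time $n$, let $J$ minimize $H\zeta_{n+1}^i$ and let $J'$ be the index of its parent. Then
$$L_1(R_n+R_{n+1})=L_1\big(\xi_n^{J'}+\xi_{n+1}^J-\xi_n^{I_n}-\xi_{n+1}^{I_{n+1}}\big).$$
We integrate this expression over the event that step $n$ is a tie and step $n-1$ is not. Because $b_1=0$, $L_1\xi$ is independent of $H\xi$, so the last three terms have mean zero. The first also has mean zero when only one parent is selected at time $n$.

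On this event generation $n$ has a single parent. Up to a common shift, its residuals are $N$ independent standard normal variables. Let $\phi$ be the standard normal density and $\bar F$ its upper tail.

The three smallest of these variables have joint density at most $N^3\phi(e_1)\phi(e_2)\phi(e_3)\bar F(e_3)^{N-3}$. Since $\phi\le C\Lambda(1-\bar F)$ on $[-C\Lambda,C\Lambda]$, they lie within $\tilde O(1/\rho)$ of one another with probability $\tilde O(\rho^{-2})$. We may therefore assume that only the two best particles are selected.

The two smallest variables have joint density $N(N-1)\phi(e_1)\phi(e_2)\bar F(e_2)^{N-2}$, and integration by parts gives $N(N-1)\int\phi^2\bar F^{N-2}=m_N$. Let $u$ be the logarithm of the ratio of the two largest weights. For fixed $e_2$,
$$|\partial u/\partial e_1|=t_n^*/s^2=\big(y_0+\tilde O(\rho^{0.55})\big)/s^2.$$
Up to negligible mass, $u$ thus has density $s^2m_Ny_0^{-1}\big(1+\tilde O(\rho^{-0.45})\big)$ on $[0,\Lambda^2]$. Larger values of $u$ produce a tie with negligible probability.

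Given $u$, the number $j$ of offspring of the best particle is binomial with parameters $N$ and $p(u):=e^u/(1+e^u)$. For $1\le j\le N-1$,
$$\int_{-\infty}^\infty\binom Njp(u)^j(1-p(u))^{N-j}\,du=\frac N{j(N-j)}.\tag{B.9}$$

Let $g_1$ and $g_2$ be the components $\xi-bH\xi$ of the noises of the two parents. They are independent $\mathcal N(0,\Sigma-bb^T)$ vectors, independent of the selection at time $n$. The first parent is $J'$ exactly when
$$HA(g_1-g_2)+HAb\,(e_1-e_2)<W_j-W'_{N-j},$$
where $-W_j$ and $-W'_{N-j}$ are the smallest values of $H\xi_{n+1}^i$ in the two families. The second term on the left is $\tilde O(1/\rho)$.

For a centred Gaussian pair, $\mathbb E[X\mathbb I_{\{Y<w\}}]=-\operatorname{Cov}(X,Y)f_Y(w)$. Here the covariance of $L_1(g_1-g_2)$ and $HA(g_1-g_2)$ is $2b_*$. Given $j$, the mean of $L_1\xi_n^{J'}$ is therefore
$$-2b_*\,\mathbb E\,\psi(W_j-W'_{N-j})+\tilde O(1/\rho).$$

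The main term is symmetric under $j\mapsto N-j$, so integrating over $u>0$ only amounts to halving (B.9). The mean contribution of time $n$ is thus $-s^2b_*C_N/y_0+\tilde O(\rho^{-1.45})$. Summing over $n$ proves (B.8). ∎

### B.3 Proof of Lemma 3.1

We use the following special case of Whiteley et al. (2012, Theorem 2.2). Let $M$ have a positive continuous density, let $U\le0$ be continuous, and let $V\ge1$ be continuous with compact sublevel sets. Suppose that $Q(e^V)\le Ce^{\vartheta V}$ for some $\vartheta<1$. Then there exist $\lambda>0$, an eigenfunction $0<h_0\le Ce^V$ and an eigenprobability $\mu_0$ such that
$$|\bar Q_n\varphi-h_0\mu_0(\varphi)|\le Ce^{-Bn}\|\varphi\|_\infty e^V.\tag{B.10}$$
Their variance bound requires in addition that $Q(e^{(1+\epsilon)V})\le Ce^{\epsilon'V}$ for some $0<\epsilon'<\epsilon$.

By observability there is a vector $K$ such that $A-KH$ is nilpotent. Choose a Euclidean norm $|\cdot|_P$ in which this matrix has norm at most $1/2$. Then $|Ax|_P^2\le\frac12|x|_P^2+C(Hx)^2$. For all small $t>0$ it follows that
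$$Q\big(e^{t|\cdot|_P^2}\big)(x)\le e^{U(x)+\frac32t|Ax|_P^2}\,\mathbb Ee^{3t|\xi|_P^2}\le Ce^{\frac34t|x|_P^2}.$$
Both drift conditions therefore hold for $V=1+t|\cdot|_P^2$ with $t$ small, taking $\vartheta=3/4$, $\epsilon=7$ and $\epsilon'=6$.

For the chain $X_{j+1}=AX_j+\xi_{j+1}$, observability gives
$$|X_d|^2\le C\sum_{j<d}\big((HX_j)^2+|\xi_{j+1}|^2\big).$$
Hence $Q_d(e^V)$ is bounded when $t$ is small. It follows that $h_0=\bar Q_dh_0$ is bounded, and applying $\bar Q_d$ to (B.10) yields (3.4).

Finally, $\lambda=\mu_0(e^U)\le1$. Restricting the integral in $h_0=\lambda^{-1}Qh_0$ to the unit ball gives $h_0(x)\ge ce^{-C|x|^2}$. ∎
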